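# The Exact Worst-Case Price of Uncoordinated FCFS Service for the Age of Information in Multi-Source Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors send status updates through one server, with service times that follow general, source-dependent distributions of finite variance. We ask how much the age of information (AoI) can be reduced by replacing a first-come first-served (FCFS) queue with joint control of sampling and scheduling. The benchmark is any non-preemptive schedule that preserves the service time distributions, even one computed with knowledge of the future. If such a schedule gives each source $k$ a mean AoI of at most $a_k$, then FCFS gives at most $3a_k$ to all sources simultaneously when the sensors sample periodically with independent random phases. Each period depends only on the sensor's own target and service time distribution. No mutually independent stationary sensors can guarantee a factor below 3. For Poisson sampling, that is, for the multi-source M/GI/1 queue, the exact worst-case factor is $2+2\sqrt2$. For the $L^p$ norm of the AoI we determine the best factor up to an additive service time term, and show that it grows like $p/(e\ln p)$. Finally, for constant service times and sensors that may fragment their updates, the exact factor against preemptive schedules is again 3.

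## I. Introduction

Suppose that $K$ sensors, each run by a different application, report to their monitors through a single link or processor. The freshness of what monitor $k$ displays is measured by the age of information (AoI) [1], [2],
$$
A_k(t)=t-\eta_k(t),
$$
where $\eta_k(t)$ is the latest generation time among the packets of source $k$ delivered by time $t$.

Such a system can be operated in two ways. In the first, the server is an ordinary first-come first-served (FCFS) queue, and each application controls only its own traffic. The mean AoI under Poisson sampling and exponential service was found in [3], [4]. Inoue and Takine [5] obtained the distribution and the mean for general, source-dependent service times. Subsequent work treats a renewal source with Poisson background traffic [6] and the online tuning of one source's rate [7].

In the second way, a controller decides both when to sample and what to serve [8]–[10]. Optimal controllers are known only in special cases, so simple centralized schedulers are often compared with the best one. Kadota et al. [11] proved a factor of 2 for randomized scheduling in a slotted network, and Talak et al. [12] combined such a scheduler with per-source FCFS buffers. For general service times, Saurav [13] reports a factor of 3 for a centralized randomized scheduler against policies that do not know service times in advance; see also [14]. The bounds in [13] involve service times only through their means. We do not use them, as Lemma 1 below shows that the second moments also constrain every non-preemptive schedule. Closest in spirit to our question is the finding of Yates and Kaul [15] that slotted ALOHA loses a factor of about $2e$ against scheduled access in large symmetric networks.

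Inoue and Takine motivate the FCFS model by noting that better disciplines require a costly cross-layer design. This raises the question of how much such a design can gain. To our knowledge, no bound has been available that is independent of the number of sources and of the service time distributions. Its existence is not evident, because in an FCFS queue a source that needs an update every millisecond waits behind the same backlog as a source that needs one every hour.

In this paper we determine the largest possible gain exactly. For service times of finite variance, we compare the FCFS queue with all non-preemptive schedules that preserve the service time distributions. The results are as follows.

- Periodic sampling with independent random phases loses at most a factor of 3 in the mean AoI of every source. A sensor needs to know nothing about the others, not even their number (Theorem 1).
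- No mutually independent stationary sensors guarantee a smaller factor, however they shape their own traffic. For the Poisson model of [5], the exact factor is $2+2\sqrt2$ (Theorem 2 and Corollary 1).
- Up to an additive service time term, the factor 3 holds for all concave AoI penalties at once, and the exact factor for the $L^p$ norm is an explicit constant $c_p\sim p/(e\ln p)$ (Theorem 3).
- For constant service times, the benchmark may also be preemptive, provided that the sensors may fragment their updates. The exact factor is then 3 as well (Theorem 4).

The upper bounds rest on the fact that a packet in service blocks all sources at once. Under any non-preemptive schedule, the AoI of even the freshest source is therefore at least the elapsed service time. The FCFS waiting time, in turn, is bounded by a geometric sum of copies of this elapsed time. Halving all sampling rates doubles the part of the AoI due to sampling and makes the expected number of summands equal to one, which gives $2+1$. It remains to absorb the packet's own service time, and to show that independent sensors cannot do better.

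Section II defines the two systems. Section III determines the worst-case ratio of their mean AoI. Section IV treats nonlinear penalties and preemption, and Section V concludes.

## II. Model

We write $x^+=\max(x,0)$, $\|Y\|_p=\mathrm E[Y^p]^{1/p}$, and $f_Y^*(s)=\mathrm E[e^{-sY}]$. The relation $X\le_{\rm st}Y$ means that $\Pr(X>x)\le\Pr(Y>x)$ for all $x$. The variables $U,U_1,U_2,\ldots$ are uniform on $(0,1)$. For $0<\theta<1$, the variable $N_\theta$ satisfies $\Pr(N_\theta\ge n)=\theta^n$ $(n=0,1,\ldots)$. Generic random variables combined in one expression are independent unless stated otherwise.

An *instance* consists of $K\ge1$ sources and non-negative service times $H_1,\ldots,H_K$ with
$$
h_k:=\mathrm E[H_k]>0,\qquad \mathrm E[H_k^2]<\infty .
$$

We first describe the benchmark. A *schedule* is a deterministic sequence of uninterrupted services in $[0,\infty)$. Each service starts no earlier than the end of the previous one, and only finitely many start in any bounded interval. Each carries a packet of one source, generated no later than the start of that service. The initial information at the monitors is generated no later than time 0.

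A schedule is *admissible* if every source $k$ is served infinitely often and the empirical distribution of its first $n$ service times converges weakly to the distribution of $H_k$. We denote the AoI under a schedule by $\Delta_k(t)$, and put
$$
\langle g(\Delta_k)\rangle=\limsup_{t\to\infty}\frac1t\int_0^t g(\Delta_k(u))\,\mathrm du .
$$
A vector $(a_1,\ldots,a_K)\in(0,\infty)^K$ is *achievable* if some admissible schedule has $\langle\Delta_k\rangle\le a_k$ for all $k$.

This class is very large. Suppose that service times are i.i.d. for each source and that no source is starved. If a non-preemptive policy selects packets without looking at their service times, almost all its sample paths are admissible. This covers last-come first-served service, packet replacement, deliberate waiting, and index policies. The same holds for policies that use service times, including future ones, as long as the unserved fraction of each source's packets tends to zero. Admissibility excludes only changing the traffic itself, for example by discarding all long packets.

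We next describe the FCFS system. An *uncoordinated input* consists of $K$ mutually independent, stationary and ergodic marked point processes of packet arrivals. Source $k$ has rate $\lambda_k\in(0,\infty)$, its packets are generated no later than they arrive, and the service time of a typical packet is distributed as $H_k$. Any dependence within one source is allowed, so a sensor may delay or reorder its packets according to their lengths. We put $\rho_k=\lambda_kh_k$ and assume $\rho:=\sum_k\rho_k<1$. The packets join one infinite-buffer FCFS queue, and $A_k$ denotes the stationary AoI of source $k$.

In two special cases, service times are i.i.d., independent of the arrival times, and packets arrive as soon as they are generated:

- *Periodic sampling*: sensor $k$ has period $T_k=1/\lambda_k$ and a uniformly distributed phase. Expectations include the average over the phases.
- *Poisson sampling*: this is the multi-source M/GI/1 queue of [5].

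For a set $S$ of sources, let $V^S$ be the stationary workload of the queue fed by $S$ alone. For $j\in S$, let $W_j^S$ be the waiting time of a typical packet of source $j$ in that queue. We omit $S$ when it contains all sources, and write $V^{-k}$ when it contains all sources but $k$. Adding a source can only increase the workload at every instant.

## III. Exact Analysis of the Worst-Case Ratio

We begin with the constraints that every schedule obeys. Define
$$
\Psi_k(T)=\frac T2+h_k-\frac{\mathrm E[\min(H_k,T)^2]}{4T},\qquad T>0 .
$$
The function $T\mapsto\min(x,T)^2/(4T)$ has slope at most $1/4$ and takes values in $[0,x/4]$. Hence $\Psi_k$ is continuous and strictly increasing, and
$$
\frac T2+\frac{3h_k}4\le\Psi_k(T)\le\frac T2+h_k. \tag{1}
$$
Given positive numbers $\tau_1,\ldots,\tau_K$ with
$$
\sum_{j=1}^K\frac{h_j}{\tau_j}\le1, \tag{2}
$$
let $L,L_1,L_2,\ldots$ be i.i.d. with
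$$
\Pr(L\in\mathrm dx)=\sum_{j=1}^K\frac{x}{\tau_j}\Pr(H_j\in\mathrm dx),\qquad x>0, \tag{3}
$$
and with the remaining mass at 0. If source $j$ is served once per $\tau_j$ time units on average, then $L$ is the length of the service in progress at a random time, and $UL$ is its elapsed part.

**Lemma 1.** *For any admissible schedule with $\langle\Delta_k\rangle<\infty$ for all $k$, there exist $\tau_1,\ldots,\tau_K\in(0,\infty)$ satisfying (2) with the following properties. For every $k$ and every continuous non-decreasing $g$ with $g(0)=0$,*
$$
\langle g(\Delta_k)\rangle\ge \mathrm E[g(UL)], \tag{4}
$$
$$
\langle g(\Delta_k)\rangle\ge \mathrm E[g(U\tau_k)], \tag{5}
$$
$$
2\langle\Delta_k\rangle\ge\Psi_k(2\tau_k). \tag{6}
$$

**Remark 1.** Inequality (5) is the usual sawtooth bound; cf. [1], [11]. For policies that cannot foresee service times, one has the familiar bound $\langle\Delta_k\rangle\ge\tau_k/2+h_k$. That bound is not available for general admissible schedules, and (6) takes its place.

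*Proof.* Let $n_k(t)$ be the number of services of source $k$ completed by time $t$, and let $x_{k,i}$ be the length of the $i$th one. Admissibility implies that, for every continuous $f\ge0$,
$$
\liminf_{n\to\infty}\frac1n\sum_{i=1}^nf(x_{k,i})\ge\mathrm E[f(H_k)]. \tag{7}
$$
The services completed by time $t$ have total length at most $t$. By (7) with $f(x)=x$, we can thus choose a sequence of times $t\to\infty$ along which $n_k(t)/t\to r_k$ for all $k$, and $\sum_kr_kh_k\le1$. All limits below are taken along this sequence. Put $\Phi(x)=\int_0^xg(y)\,\mathrm dy$.

Fix $k$, and write $n=n_k(t)$ and $x_i=x_{k,i}$. Let $s_i$ be the starting time of the $i$th service of source $k$, and set $s_0=x_0=0$. Define $G_i=s_i-s_{i-1}$ for $1\le i\le n$ and $G_{n+1}=t-s_n$. Then
$$
\sum_{i=1}^{n+1}G_i=t,\qquad G_{i+1}\ge x_i\quad(1\le i\le n).
$$
From time $s_i+x_i$ until the next completion for source $k$, we have $\Delta_k(u)\ge u-s_i$. Integrating gives
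$$
\int_0^tg(\Delta_k(u))\,\mathrm du\ge\sum_{i=1}^n\{\Phi(G_i+x_i)-\Phi(x_i)\}+\Phi(G_{n+1}). \tag{8}
$$
Since $\Phi$ is convex and $\Phi(0)=0$, the right-hand side is at least
$$
\sum_{i=1}^{n+1}\Phi(G_i)\ge(n+1)\,\Phi\!\left(\frac t{n+1}\right).
$$
Taking $g(x)=x$ shows that $r_k>0$. We set $\tau_k=1/r_k$, so that (2) holds. For general $g$ we obtain $\langle g(\Delta_k)\rangle\ge\Phi(\tau_k)/\tau_k$, which is (5).

Next, consider a service of any source that starts at time $s$. While it lasts, every packet already delivered was generated by time $s$, so $\Delta_k(u)\ge u-s$. Therefore
$$
\int_0^tg(\Delta_k(u))\,\mathrm du\ge\sum_{j=1}^K\sum_{i=1}^{n_j(t)}\Phi(x_{j,i}).
$$
By (7), this yields $\langle g(\Delta_k)\rangle\ge\sum_j\mathrm E[\Phi(H_j)]/\tau_j=\mathrm E[g(UL)]$, which is (4).

To prove (6), choose the time unit so that $\tau_k=1$. With $g(x)=x$, (8) becomes
$$
2\int_0^t\Delta_k(u)\,\mathrm du\ge 2t-(n+1)+\sum_{i=1}^{n+1}(G_i-1)^2+2\sum_{i=1}^nG_ix_i .
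$$
We split $(G_i-1)^2=((1-G_i)^+)^2+((G_i-1)^+)^2$ and use $G_{i+1}\ge x_i$ in the second part. For all $x,y\ge0$,
$$
((1-y)^+)^2+2yx\ge\min(x,1)\{((1-y)^+)^2+2y\}\ge\min(x,1).
$$
With $\chi(x):=\min(x,1)+((x-1)^+)^2$, it follows that
$$
2\int_0^t\Delta_k(u)\,\mathrm du\ge2t-(n+1)+\sum_{i=1}^n\chi(x_i).
$$
Hence $2\langle\Delta_k\rangle\ge1+\mathrm E[\chi(H_k)]$ by (7). Finally,
$$
\chi(x)-x+\frac{\min(x,2)^2}{8}=
\begin{cases}
x^2/8,&0\le x\le1,\\
(3x-4)^2/8,&1\le x\le2,\\
(x-1)(x-2)+1/2,&x\ge2,
\end{cases}
$$
is non-negative. Thus $1+\mathrm E[\chi(H_k)]\ge\Psi_k(2)$. ∎

We now turn to the FCFS queue. The two identities in the next lemma are standard; the second is Takács's level-crossing formula [16].

**Lemma 2.** *The following hold for every uncoordinated input.*

*(i) $A_k$ is distributed as the first delivery time of a packet of source $k$ generated at or after time 0. In particular, if $Y_k$ is the first arrival time of source $k$ in $[0,\infty)$, then*
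$$
A_k\ge_{\rm st}Y_k+V^{-k}. \tag{9}
$$

*(ii) For every set $S$ and every $x\ge0$,*
$$
\Pr(V^S>x)=\sum_{j\in S}\lambda_j\,\mathrm E\!\left[\int_0^{H_j}\mathbf 1\{W_j^S+y>x\}\,\mathrm dy\right], \tag{10}
$$
*where $W_j^S$ and $H_j$ belong to the same packet and may be dependent. In particular, $\Pr(V^S>0)=\sum_{j\in S}\rho_j$.*

*Proof.* (i) By stationarity, $\Pr(A_k\le x)=\Pr(A_k(x)\le x)=\Pr(\eta_k(x)\ge0)$, which is the first claim. A packet of source $k$ generated at or after time 0 arrives no earlier than $Y_k$. It therefore departs no earlier than $Y_k$ plus the workload just before $Y_k$. That workload is at least the workload of the queue fed by the other sources alone, which is independent of $Y_k$ and distributed as $V^{-k}$.

(ii) For $b>0$, the process $\min((V^S(t)-x)^+,b)$ is bounded and stationary. It decreases at unit rate while $x<V^S(t)<x+b$. At an arrival with waiting time $W$ and service time $H$, it jumps by $\int_0^H\mathbf 1\{x<W+y<x+b\}\,\mathrm dy$. Equating the mean increase and decrease per unit time and letting $b\to\infty$ gives (10). ∎

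The first part of the next lemma follows the classical comparison of regular arrivals with Poisson arrivals [17]; see [6] for AoI bounds of this kind with one renewal source. The second part shows that a periodic source waits less than the mean workload, by an amount that matches the correction term in $\Psi_k$ when $\theta=1/2$.

**Lemma 3.** *Let $\tau_1,\ldots,\tau_K$ satisfy (2), and let $0<\theta<1$. Under periodic or Poisson sampling with $\lambda_j\le\theta/\tau_j$ for all $j$, we have $\rho\le\theta$ and*
$$
W_k\le_{\rm st}V\le_{\rm st}\sum_{i=1}^{N_\theta}U_iL_i . \tag{11}
$$
*Under periodic sampling, $A_k$ is distributed as $T_kU+W_k+H_k$, and*
$$
\mathrm E[W_k]\le\mathrm E[V]-(1-\theta)\,\frac{\mathrm E[\min(H_k,T_k)^2]}{2T_k}. \tag{12}
$$

*Proof.* The bound $\rho\le\theta$ follows from (2). Under Poisson sampling, $W_k$ is distributed as $V$.

Under periodic sampling, write $T=T_k$ and place an arrival of source $k$ at time 0. The other inputs remain stationary. Let $V_u$ be the workload at time $u\in[0,T)$, and let $V_T$ be the left limit at $T$. Then $V_T$ is distributed as $W_k$, and $V_{TU}$ as $V$. For $0\le u\le T$, the variable $V_u$ is distributed as
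$$
\sup_{s\ge0}\Big\{X(s)+\sum_{n\ge0}H_{k,n}\mathbf 1\{u+nT\le s\}-s\Big\},
$$
where $X(s)$ is the work brought by the other sources in $[-s,0]$ and the $H_{k,n}$ are independent copies of $H_k$. This expression is non-increasing in $u$, so $W_k\le_{\rm st}V$.

In both cases, the service time of a packet is independent of its waiting time. From (10) and (3) we therefore obtain, for $x\ge0$,
$$
\Pr(V>x)\le\sum_{j=1}^K\frac\theta{\tau_j}\,\mathrm E\!\left[\int_0^{H_j}\Pr(V+y>x)\,\mathrm dy\right]\le\theta\Pr(V+UL>x).
$$
Thus $V\le_{\rm st}I\cdot(UL+V)$, where $I$ is Bernoulli with mean $\theta$. Iterating $n$ times gives
$$
\Pr(V>x)\le\Pr\Big(\sum_{i=1}^{N_\theta}U_iL_i>x\Big)+\theta^n,
$$
and letting $n\to\infty$ proves (11).

We return to periodic sampling. The first packet of source $k$ after time 0 arrives at a time uniform on $[0,T)$. Given that time, its waiting time is distributed as $W_k$. Lemma 2 (i) then gives the representation of $A_k$.

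It remains to prove (12). Put $\rho^+=\rho-\rho_k$. The means $\mathrm E[V_u]\le\mathrm E[W_k]+h_k$ are finite by (11). Balancing the work that enters and leaves during $(u,T)$ yields
$$
\mathrm E[V_u]-\mathrm E[V_T]=\int_u^T\{\Pr(V_s>0)-\rho^+\}\,\mathrm ds .
$$
The event $V_s=0$ requires that the packet at time 0 has length at most $s$, and that the queue fed by the other sources alone is empty at time $s$. These two events are independent, so $\Pr(V_s=0)\le(1-\rho^+)\Pr(H_k\le s)$. The integrand is thus at least $(1-\rho^+)\Pr(H_k>s)$. Averaging over $u\in[0,T)$ and using $\rho^+\le\theta$, we get
$$
\mathrm E[V]-\mathrm E[W_k]\ge\frac{1-\theta}{T}\int_0^Ts\Pr(H_k>s)\,\mathrm ds,
$$
which is (12). ∎

Combining Lemmas 1 and 3 gives the main upper bound.

**Theorem 1.** *Consider any instance and any achievable vector $(a_1,\ldots,a_K)$, and let $a_{\min}=\min_ja_j$.*

*(i) The equation $\Psi_k(T_k)=2a_k$ has a unique solution, which lies in $[4a_k-2h_k,\ 4a_k-3h_k/2]$. Under periodic sampling with these periods, $\rho\le1/2$ and*
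$$
\mathrm E[A_k]\le2a_k+a_{\min}\le3a_k,\qquad k=1,\ldots,K .
$$

*(ii) Under Poisson sampling with $1/\lambda_k=(2+\sqrt2)a_k-h_k$, we have $\rho\le2-\sqrt2$ and*
$$
\mathrm E[A_k]\le(2+\sqrt2)a_k+\sqrt2\,a_{\min}\le(2+2\sqrt2)a_k,\qquad k=1,\ldots,K .
$$

*Proof.* Take $\tau_1,\ldots,\tau_K$ from Lemma 1 for a schedule achieving the vector. The right-hand side of (4) does not depend on $k$, so $\mathrm E[UL]\le a_{\min}$. Whenever Lemma 3 applies, we thus have
$$
\mathrm E[V]\le\frac\theta{1-\theta}\,a_{\min}. \tag{13}
$$

(i) By (6) and the properties of $\Psi_k$, the solution exists, is unique, and satisfies $T_k\ge2\tau_k$. Its range follows from (1). Lemma 3 applies with $\theta=1/2$, and (12) and (13) give
$$
\mathrm E[A_k]=\frac{T_k}2+h_k+\mathrm E[W_k]\le\Psi_k(T_k)+\mathrm E[V]\le2a_k+a_{\min}.
$$

(ii) Let $\theta=2-\sqrt2$, so that $2/\theta=2+\sqrt2$ and $\theta/(1-\theta)=\sqrt2$. By (1) and (6), we have $2a_k\ge\tau_k+3h_k/4\ge\tau_k+\theta h_k$. Hence $1/\lambda_k\ge\tau_k/\theta$, and Lemma 3 applies.

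With $\rho^+=\rho-\rho_k$, the formula of Inoue and Takine [5, Corollary 1] reads
$$
\mathrm E[A_k]=\mathrm E[V]+h_k+\frac{\rho^+}{\lambda_k}+\frac{1-\rho}{\lambda_kf_{H_k}^*(\gamma)},
$$
where $\gamma>0$ solves $\gamma-\sum_{j\ne k}\lambda_j\{1-f_{H_j}^*(\gamma)\}=\lambda_k$. Since $1-f^*_{H_j}(\gamma)\le\gamma h_j$, we have $\gamma\le\lambda_k/(1-\rho^+)$, and so
$$
f_{H_k}^*(\gamma)\ge1-\gamma h_k\ge\frac{1-\rho}{1-\rho^+}.
$$
Therefore $\mathrm E[A_k]\le\mathrm E[V]+h_k+1/\lambda_k$, and (13) completes the proof. ∎

**Remark 2.** The loss is much smaller when all packets are short relative to the targets. Let
$$
\kappa=\frac1{a_{\min}}\max_j\frac{\mathrm E[H_j^2]}{2h_j}.
$$
Then $\mathrm E[UL]\le\kappa a_{\min}$ by (2), and $\tau_k\le2a_k$ by (5). Lemma 3 with $1/\theta=1+\sqrt\kappa$ and $T_k=2a_k/\theta$ gives $\mathrm E[A_k]\le(1+2\sqrt\kappa)a_k+h_k$.

We now show that neither constant in Theorem 1 can be improved. For later use, we treat all moments at once. For $p\ge1$, define
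$$
Z_\theta=\frac U\theta+\sum_{i=1}^{N_\theta}U_i,\qquad c_p=\min_{0<\theta<1}\frac{\|Z_\theta\|_p}{\|U\|_p}. \tag{14}
$$
The sum in $Z_\theta$ is the waiting time in the M/D/1 queue with load $\theta$ and unit service times. The minimum exists because $\|Z_\theta\|_p$ is continuous in $\theta$ and diverges at both endpoints. In particular,
$$
c_1=\min_{0<\theta<1}\Big\{\frac1\theta+\frac\theta{1-\theta}\Big\}=3.
$$

The worst case consists of many identical sensors that usually send a negligible packet and occasionally a long one.

**Theorem 2.** *Consider the instance with $K$ sources and*
$$
\Pr(H_k=1)=1-\Pr(H_k=0)=q:=\frac1{K+2}.
$$

*(i) There is a causal policy, which sees the lengths of generated packets and discards none, that almost surely produces an admissible schedule with $\Delta_k(t)=t-\lfloor t\rfloor$ for all $k$. Thus $\langle\Delta_k^p\rangle=\mathrm E[U^p]$, and in particular $\langle\Delta_k\rangle=1/2$.*

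*(ii) For any choice of an uncoordinated input for each $K$, and any $p\ge1$,*
$$
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathrm E[A_k^p]\ge c_p^p\,\mathrm E[U^p].
$$
*Under Poisson sampling, $\liminf_{K\to\infty}K^{-1}\sum_k\mathrm E[A_k]\ge1+\sqrt2$.*

*Proof.* (i) At each integer time, every sensor samples repeatedly until it obtains a packet of length 0, and these packets are served at once. The packets of length 1 obtained on the way join a common buffer. One buffered packet, if there is any, is then served during the next unit of time. Clearly $\Delta_k(t)=t-\lfloor t\rfloor$.

The buffer receives i.i.d. batches of mean $Kq/(1-q)=K/(K+1)<1$, so its content is $o(t)$ almost surely. By time $t$, each source has therefore had $t+O(1)$ services of length 0 and $qt/(1-q)+o(t)$ services of length 1. The schedule is admissible.

(ii) Define
$$
\mu_j=\min(\lambda_j,\sqrt K),\qquad\theta_K=q\sum_{j=1}^K\mu_j\in(0,1),\qquad\pi_i=(\theta_K-iq\sqrt K)^+ .
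$$
Note that $\pi_K=0$. Let $R_K=0$ and $R_i=I_i(U_i+R_{i+1})$ for $1\le i<K$, where $I_i$ is Bernoulli with mean $\pi_i$. We claim that
$$
V^S\ge_{\rm st}R_i\quad\text{whenever }|S|=K-i. \tag{15}
$$
This is trivial for $i=K$. Suppose that it holds for $i+1$, and let $|S|=K-i$. A packet of source $j\in S$ waits at least for the workload that the sources in $S\setminus\{j\}$ alone would create at its arrival. Since the sources are independent, this workload has its stationary distribution and is independent of the packet's length. Hence (10) gives, for $x\ge0$,
$$
\Pr(V^S>x)\ge\sum_{j\in S}q\lambda_j\Pr(V^{S\setminus\{j\}}+U>x)\ge\pi_i\Pr(R_{i+1}+U>x)=\Pr(R_i>x).
$$
This proves (15).

Since $\Pr(Y_k\le x)\le\lambda_kx$, we have $Y_k\ge_{\rm st}U/\lambda_k$. By (9) and (15), $A_k\ge_{\rm st}U/\lambda_k+R_1$. Convexity then yields
$$
\frac1K\sum_{k=1}^K\mathrm E[A_k^p]\ge\mathrm E[(y_KU+R_1)^p], \tag{16}
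$$
where
$$
y_K:=\frac1K\sum_{k=1}^K\frac1{\lambda_k}\ge\frac1K\sum_{k=1}^K\frac1{\mu_k}-\frac1{\sqrt K}\ge\frac{Kq}{\theta_K}-\frac1{\sqrt K}.
$$

Take a subsequence that attains the lower limit and along which $\theta_K\to\theta\in[0,1]$. The variable $R_1$ is a random sum of uniform variables, which has at least $n$ terms with probability $\pi_1\cdots\pi_n\to\theta^n$. If $\theta=0$ then $y_K\to\infty$, and if $\theta=1$ then $R_1\to\infty$ in probability. In both cases (16) diverges. Otherwise, $\liminf y_K\ge1/\theta$ and $R_1$ converges in distribution to $\sum_{i=1}^{N_\theta}U_i$. Fatou's lemma then bounds the lower limit of (16) from below by $\mathrm E[Z_\theta^p]\ge c_p^p\,\mathrm E[U^p]$.

Under Poisson sampling, $\mathrm E[Y_k]=1/\lambda_k$, so $K^{-1}\sum_k\mathrm E[A_k]\ge y_K+\mathrm E[R_1]$. The same limiting argument gives the lower bound
$$
\min_{0<\theta<1}\Big\{\frac1\theta+\frac\theta{2(1-\theta)}\Big\}=1+\sqrt2 .\qquad\blacksquare
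$$

**Remark 3.** The zero service times are only a convenience. Adding $\varepsilon$ to every service time can only increase the AoI under FCFS. The policy in (i), run with slots of length $1+(K+1)\varepsilon$, then has mean AoI $1/2+O(K\varepsilon)$.

Theorem 1, together with Theorem 2 for equal weights, determines the worst-case ratio.

**Corollary 1.** *Consider the ratio*
$$
\frac{\inf\sum_kw_k\,\mathrm E[A_k]}{\inf\{\sum_kw_ka_k:\ (a_1,\ldots,a_K)\text{ is achievable}\}}.
$$
*Its supremum over all instances and all positive weights equals 3 when the infimum in the numerator is taken over periodic sampling, and also when it is taken over all uncoordinated inputs. The supremum equals $2+2\sqrt2$ when the infimum is taken over Poisson sampling.*

## IV. Nonlinear Penalties and Preemptive Schedules

Lemmas 1 and 3 are statements about distributions, so they also cover nonlinear penalties.

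**Theorem 3.** *Fix an admissible schedule with finite mean AoI for all sources, and let $\tau_1,\ldots,\tau_K$ be as in Lemma 1.*

*(i) Under periodic sampling with $T_k=2\tau_k$, for all $k$ and all continuous, non-decreasing, concave $g$ with $g(0)=0$,*
$$
\mathrm E[g(A_k)]\le3\langle g(\Delta_k)\rangle+\mathrm E[g(H_k)].
$$

*(ii) Let $p\ge1$, and let $\theta$ attain the minimum in (14). Under periodic sampling with $T_k=\tau_k/\theta$, for all $k$,*
$$
\|A_k\|_p\le c_p\langle\Delta_k^p\rangle^{1/p}+\|H_k\|_p\le(c_p+2)\langle\Delta_k^p\rangle^{1/p}. \tag{17}
$$
*No choice of uncoordinated inputs guarantees the first inequality with a coefficient smaller than $c_p$ for all instances and schedules. Moreover, $c_p\sim p/(e\ln p)$ as $p\to\infty$.*

*Proof.* For $T_k=\tau_k/\theta$, Lemma 3 gives
$$
A_k\le_{\rm st}\frac{\tau_kU}\theta+\sum_{i=1}^{N_\theta}U_iL_i+H_k. \tag{18}
$$

(i) Take $\theta=1/2$, so that $\mathrm E[N_\theta]=1$. Since $g$ is non-decreasing and subadditive,
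$$
\mathrm E[g(A_k)]\le2\,\mathrm E[g(\tau_kU)]+\mathrm E[g(UL)]+\mathrm E[g(H_k)].
$$
The claim follows from (4) and (5).

(ii) Let $\ell=\langle\Delta_k^p\rangle^{1/p}/\|U\|_p$, which we may assume to be finite. By (4) and (5), $\|L\|_p\le\ell$ and $\tau_k\le\ell$. Minkowski's inequality, applied conditionally on $N_\theta,U,U_1,U_2,\ldots$, gives
$$
\Big\|\frac{\tau_kU}\theta+\sum_{i=1}^{N_\theta}U_iL_i\Big\|_p\le\ell\,\|Z_\theta\|_p=c_p\langle\Delta_k^p\rangle^{1/p}.
$$
Together with (18), this proves the first inequality in (17).

By (3), $\mathrm E[H_k^{p+1}]\le\tau_k\mathrm E[L^p]\le\ell^{p+1}$, so $\|H_k\|_p\le\ell$. Since $\|U\|_p\ge1/2$, the second inequality follows.

In the instance of Theorem 2, $\|H_k\|_p=q^{1/p}\to0$ as $K\to\infty$, which shows that $c_p$ cannot be lowered. The asymptotic formula for $c_p$ is proved in the appendix. ∎

For example, evaluating (14) gives $c_2\approx3.07$. Coordination thus gains little more for the root mean square of the AoI than for its mean, whereas its worst-case gain grows without bound with the order of the moment.

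We finally allow the benchmark to preempt. Here we assume constant service times $H_k=h_k$. In a *preemptive schedule*, the server divides its unit capacity in any way among the updates already generated, and it may interrupt, resume, or abandon them. An update of source $k$ is delivered once it has received $h_k$ units of service.

The counterpart at the application layer is fragmentation. In a *fragmented input*, a sensor may split an update into packets of total length $h_k$ and send them at any times from its generation onward. The update is delivered when all of these packets have been served. As before, the sensors are mutually independent, stationary and ergodic, the total load is below one, and the queue is FCFS. Lemma 2 (i) remains valid, with the same proof, when delivery refers to whole updates.

**Theorem 4.** *Suppose that service times are constant.*

*(i) If a preemptive schedule has $\langle\Delta_k\rangle\le a_k<\infty$ for all $k$, then some fragmented input has $\mathrm E[A_k]\le3a_k$ for all $k$.*

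*(ii) Statement (i) becomes false if 3 is replaced by any smaller constant.*

*Proof.* (i) Let $n_k(t)$ count the deliveries of source $k$ by time $t$, so that $\sum_kh_kn_k(t)\le t$. These deliveries cut $[h_k,t]$ into at most $n_k(t)+1$ intervals. On each of them, $\Delta_k$ starts at $h_k$ or above and grows at unit rate. Therefore
$$
\int_0^t\Delta_k(u)\,\mathrm du\ge h_k(t-h_k)+\frac{(t-h_k)^2}{2(n_k(t)+1)}.
$$
It follows that $a_k>h_k$ and $\liminf_{t\to\infty} n_k(t)/t\ge1/(2a_k-2h_k)$. With $T_k:=2a_k-h_k$, we thus have $\rho:=\sum_kh_k/T_k<1$.

Let sensor $k$ sample with period $T_k$ and a uniform phase. It splits each update into $n$ equal packets and sends them $T_k/n$ apart, starting at the generation time. The resulting packet streams are periodic. Lemma 3, applied to them with $\theta=\rho$ and $\tau_j=\rho T_j/n$, shows that the mean waiting times are $O(1/n)$, because $L\le\max_jh_j/n$. By Lemma 2 (i),
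$$
\mathrm E[A_k]\le\frac{T_k}2+T_k+O(1/n)=3a_k-\frac{3h_k}2+O(1/n).
$$
This is at most $3a_k$ for all $k$ when $n$ is large.

(ii) Take sources $1,\ldots,K$ with $h_k=1/K$, and one more source, numbered 0, with $h_0=\delta^2$, where $0<\delta\le1/2$. Consider the schedule that samples source 0 every $\delta$ time units and serves it at once. The other sources take turns in the remaining capacity, each being sampled at the start of its turn. A turn lasts at most $b:=(1/K+\delta^2)/(1-\delta)$. We may therefore take
$$
a_0=\delta,\qquad a_k=\Big(1+\frac K2\Big)b\quad(1\le k\le K).
$$
Note that $a_k\to1/2+1/K$ as $\delta\to0$ for $k\ge1$.

Fix $K$ and $C$. Suppose that, for a sequence $\delta\to0$, there are fragmented inputs with $\mathrm E[A_k]\le Ca_k$ for all $k$. Let $V^{-0}(t)$ be the workload process of the queue fed by sources $1,\ldots,K$ alone. By (9), $\mathrm E[V^{-0}]\le C\delta$.

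Fix $d\in(0,1)$, and let $M_k$ be the work sent by sensor $k$ in $[0,d]$. Then $V^{-0}(d)\ge\sum_{k=1}^KM_k-d$. Independence and Markov's inequality give
$$
\prod_{k=1}^K\Pr(M_k\ge1/K)\le\frac{C\delta}{1-d}.
$$
Hence some $k\ge1$ satisfies
$$
\Pr(M_k\ge1/K)\le\varepsilon:=\Big(\frac{C\delta}{1-d}\Big)^{1/K}.
$$
For this source, Lemma 2 (i) gives $\Pr(A_k\le d)\le\varepsilon$.

Let $\nu$ be the generation rate of those updates of source $k$ that are sent in full. Each of them brings work $1/K$, so $\nu d/K\le\mathrm E[M_k]$. Moreover,
$$
M_k\le\frac1K+d\,\mathbf 1\{M_k\ge1/K\}+V^{-0}(d).
$$
Taking expectations shows that $\nu\le1/d+o(1)$ as $\delta\to0$.

The event $d<A_k(0)\le d+x$ requires such an update to be generated in $[-d-x,-d)$, so its probability is at most $\nu x$. Thus $\Pr(A_k>d+x)\ge1-\varepsilon-\nu x$, and for small $\delta$,
$$
\mathrm E[A_k]\ge(1-\varepsilon)d+\frac{(1-\varepsilon)^2}{2\nu}\ge\frac{3d}2-o(1).
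$$
Letting $\delta\to0$ and then $d\to1$, we obtain $C(1/2+1/K)\ge3/2$, that is, $C\ge3K/(K+2)$. As $K$ is arbitrary, no constant below 3 works for all instances. ∎

## V. Conclusion

We determined how much mean AoI can be lost when independent sensors share a plain FCFS server. Against all non-preemptive schedules that preserve the service time distributions, the worst-case factor is exactly 3. It is attained by periodic sampling, with periods that each sensor computes from its own target. For the multi-source M/GI/1 queue the factor is exactly $2+2\sqrt2$. With constant service times and fragmentation, it is exactly 3 against preemptive schedules. The worst-case advantage of non-preemptive cross-layer control becomes large only for high moments of the AoI, where it grows like $p/(e\ln p)$.

Two questions remain open. The scheduler in Theorem 2 sees packet lengths, so against non-preemptive schedulers that do not, our constants are upper bounds that need not be sharp. Also, our lower bounds concern independent sensors, and they do not cover sensors that receive acknowledgments or share a clock.

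## Appendix

We prove that $c_p\sim p/(e\ln p)$. Since $\|U\|_p=(p+1)^{-1/p}\to1$, it suffices to consider $\min_\theta\|Z_\theta\|_p$.

For the upper bound, note that $N_\theta$ is distributed as $\lfloor\xi/\ln(1/\theta)\rfloor$, where $\xi$ is exponential with mean one. Hence
$$
\|Z_\theta\|_p\le\frac1\theta+\frac{\Gamma(p+1)^{1/p}}{\ln(1/\theta)}.
$$
With $1/\theta=p/(\ln p)^2$, Stirling's formula shows that the right-hand side is $(1+o(1))\,p/(e\ln p)$.

For the lower bound, if $\theta\le1/p$ then $\|Z_\theta\|_p\ge p/2$. If $\theta>1/p$, fix $\varepsilon\in(0,1)$ and let $n=\lfloor p/\ln p\rfloor$. With probability at least $(\varepsilon/p)^n$, we have $N_\theta\ge n$ and $U_1,\ldots,U_n\ge1-\varepsilon$. Therefore
$$
\|Z_\theta\|_p\ge(1-\varepsilon)\,n\Big(\frac\varepsilon p\Big)^{n/p}=(1-\varepsilon+o(1))\frac p{e\ln p},
$$
uniformly in $\theta>1/p$. Letting $\varepsilon\to0$ completes the proof. ∎
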